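# Observability Numbers of Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coloring of a directed graph is observable if the colors seen along any sufficiently long walk determine the node at which the walk ends. Chilenski et al. proposed studying the fewest colors for which this is possible and suggested a connection with chromatic numbers. We show that this observability number is governed by two quantities: the chromatic number $\chi$ of the graph joining nodes with a common in-neighbor, and the least $\rho$ such that there are at most $\rho^\ell$ closed walks of every length $\ell$. With $K=\max\{\chi,\rho\}$, the observability number lies between $K$ and $O(K^2\log^3K)$, however large the graph is, and the exponent 2 is optimal. For graphs of bounded degree it is $\Theta(\rho)$. In that case a coloring within a constant factor of optimal, with nearly logarithmic burn-in time, can be found in randomized polynomial time. We obtain corresponding results for edge colorings, weaker observability classes, and indicator nodes.

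## 1. Introduction

Consider a designer who is given a directed graph and must decide which color each node will emit. An agent will later move through the graph, and an observer who sees only the colors must eventually know where it is. The colors might be sensor readings, or distinguishable signals emitted by the blocks of a program. Giving each node its own color always works, but distinct signals are costly. How many are needed?

Chilenski, Cybenko, Dekine, Kumar, and Raz [1] classified colored graphs by the pathologies that obstruct tracking. They closed by proposing, for each class, an *observability number*: the fewest colors that place a given graph in that class. Jungers and Blondel [2] had shown that one such number is NP-hard to compute. To our knowledge, no general estimate or approximation algorithm was known.

There are two evident reasons why many colors may be needed. The out-neighbors of a node must be told apart, and different closed walks must receive different color sequences. We prove that, up to a nearly quadratic loss, there are no other reasons. For graphs of bounded degree the loss is only a constant factor.

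All of our guarantees hold for every walk. We assume no transition probabilities and no knowledge of the starting node. The observer knows the graph and its coloring.

Section 2 fixes notation and reviews earlier results. Section 3 gives the main theorem, and Section 4 shows how little it can be improved. Section 5 treats other observability classes and indicator nodes. Section 6 lists open questions. The two longer proofs are in the appendices.

## 2. Background and Previous Work

### 2.1 Definitions

Let $G=(V,E)$ be a directed graph with $n$ nodes and adjacency matrix $A$. Loops are allowed. We assume that every node has an in-neighbor, which excludes only nodes that cannot be visited late in a walk. Let $\Delta$ be the larger of 2 and the maximum out-degree. In-degrees are unrestricted unless stated otherwise.

A *path* is a walk with distinct nodes. A *closed walk* has a distinguished starting point, so there are $p_\ell=\operatorname{tr}A^\ell$ closed walks of length $\ell$. We write $\log$ for the base 2 logarithm and $C$ for an absolute constant.

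Given a coloring $c$ of the nodes, a *twin walk* of length $T$ is a pair of walks $u_0,\dots,u_T$ and $v_0,\dots,v_T$ such that $u_i\ne v_i$ and $c(u_i)=c(v_i)$ for all $i$. If both walks are closed and $T\ge1$, they are called *separated cycles*. Separated cycles can be repeated to give twin walks of any length.

### 2.2 Observability Classes

We use the following characterizations from [1], [2].

- A coloring is *semi-unifilar* if no node has two out-neighbors of the same color. Such a coloring is also *trackable*.
- It is *partly a posteriori observable* if it has no separated cycles.
- It is *observable* if and only if it has both properties. The same criterion holds for edge colorings, with out-edges in place of out-neighbors [2, Theorem 1].
- The *partly observable* colorings lie between the observable and the partly a posteriori observable ones.

Suppose that a semi-unifilar coloring has no twin walk of length $T$. Two walks with the same colors cannot part once they have met, so any $T+1$ consecutive colors determine the current node. We then say that the *burn-in time* is at most $T$.

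The *observability number* $\operatorname{obs}(G)$ is the fewest colors in an observable node coloring of $G$.

### 2.3 Related Results

The closest work is that of Jungers and Blondel [2]. They prove that deciding whether $\operatorname{obs}(G)\le k$ is NP-complete, leave the edge version open, and show that the burn-in time of an observable edge coloring can be of order $n^2$. The relation with chromatic numbers sketched in [1] requires choosing a pair of nodes from every cycle of an auxiliary graph. It gives no estimate of the resulting number of colors.

In symbolic dynamics, Krieger's embedding theorem [3] shows that entropy and periodic points control whether a shift embeds in a full shift. In our notation, about $\rho$ symbols suffice to encode bi-infinite walks injectively. However, each symbol may depend on a long window of the walk. Our results are an analogue in which the symbol depends only on the current node.

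For an undirected simple graph with $e$ edges, viewed as a symmetric directed graph, the observable colorings are exactly the harmonious colorings. These are the proper colorings in which each pair of colors appears on at most one edge. Here $\rho=\sqrt{2e}$, and Edwards [4] proved that $(1+o(1))\sqrt{2e}$ colors suffice when the degree is bounded.

Osajda [5] and Esperet and Giocanti [6] construct labelings in which long paths have unique words. Their graphs are undirected, with bounded degree and diameter comparable to girth. Our use of the local lemma follows Osajda's general strategy. The new work lies in choosing which coincidences to forbid when cycles of all lengths are present and in-degrees are unbounded.

## 3. Two Obstructions Control the Observability Number

### 3.1 Description of the Obstructions

The *sibling graph* of $G$ is the undirected graph on $V$ that joins two distinct nodes if they have a common in-neighbor. Let $\chi$ be its chromatic number. Its proper colorings are exactly the semi-unifilar colorings of $G$. Hence $\operatorname{obs}(G)\ge\chi$, and also $\Delta\le\max\{2,\chi\}$.

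Next, define
$$\rho=\sup_{\ell\ge1}p_\ell^{1/\ell}.$$
Since $G$ contains a cycle, $\rho\ge1$. The supremum is over all lengths, so $\rho$ can be much larger than the spectral radius of $A$.

In a semi-unifilar coloring, two closed walks with the same colors either coincide or are separated. Therefore:

> **(∗)** In an observable coloring, distinct closed walks of the same length have distinct color sequences.

With $k$ colors this gives $p_\ell\le k^\ell$, so $\operatorname{obs}(G)\ge\rho$.

### 3.2 The Main Theorem

**Theorem 1.** *Every graph $G$ satisfies*
$$\max\{\chi,\rho\}\le\operatorname{obs}(G)\le C\,\chi\,(\rho+\Delta\log\Delta)\log^2\Delta .$$
*The upper bound is achieved by a coloring with burn-in time $O(\log\Delta\,\log n\,\log\log n)$.*

In particular, with $K=\max\{\chi,\rho\}$,
$$K\le\operatorname{obs}(G)\le O\big(K^2\log^3(2K)\big).$$
Any observable coloring with $k\ge2$ colors needs at least $\log_kn$ observations in the worst case. Thus, when $K$ is bounded, the burn-in time is optimal up to the factor $\log\log n$.

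The upper bound comes from a stronger statement: separated cycles can be removed from any given coloring by splitting each color into few parts.

**Theorem 2.** *Let $\varphi$ be a coloring in which each node has at most $d$ out-neighbors of any one color. There is a coloring $\varphi'$ with at most*
$$C\,d\,(\rho+\Delta\log\Delta)\log^2\Delta$$
*colors such that the product coloring $(\varphi,\varphi')$ has no twin walk of length $T$, for some $T=O(\log\Delta\,\log n\,\log\log n)$. For fixed $\Delta$, such a $\varphi'$ can be found in expected polynomial time.*

Theorem 1 follows by taking $\varphi$ to be an optimal proper coloring of the sibling graph, so that $d=1$.

The proof of Theorem 2 is in Appendix A. Forbidding each pair of separated cycles directly is problematic, because two long cycles may reuse the same few nodes and so impose few independent conditions. Instead, we give each node a *level*, low near short cycles and high far from them, and let part of the color record the level modulo a small number. This forces every long twin walk to contain a stretch on which its two levels move in step. Such a stretch always contains one of a sparse family of coincidences, and a random coloring can avoid the whole family.

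## 4. The Bound Is Nearly Best Possible

### 4.1 The Two Obstructions Can Multiply

**Theorem 3.** *For all integers $t\ge3$ and $s\ge4$, there is a strongly connected graph with $\Delta=2$, $\chi=t$, $s-1<\rho\le s$, and $\operatorname{obs}(G)\ge(t-1)s$.*

Thus, at out-degree two, the bound $O(\chi\rho)$ has the right order throughout the range of both parameters. Taking $s=t$ shows that the exponent 2 of $K$ cannot be lowered.

*Proof.* Put $N=\lfloor s^\ell/((t-1)\ell)\rfloor$, with $\ell$ so large that $N\ell>(s-1)^\ell$. Take disjoint sets $X_1,\dots,X_{t-1}$, each consisting of $N$ disjoint directed cycles of length $\ell$. For each pair $x,y$ from different sets, add a node $z_{xy}$ with edges to $x$ and $y$. Add a path with $L$ nodes whose last node is the root of a binary out-tree with leaves $z_{xy}$. Finally, join every node of every $X_i$ to the first node $e$ of this path.

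The graph is strongly connected and has out-degree at most two. Its sibling graph consists of the complete multipartite graph with parts $X_1,\dots,X_{t-1},\{e\}$, a disjoint matching, and isolated nodes. Hence $\chi=t$.

Choose $L$ so large that $2^L\ge n$. A closed walk of length $j<L$ stays on one of the original cycles, so $p_j\le s^j$. For $j\ge L$ we have $p_j\le n2^j\le4^j$. Since $p_\ell>(s-1)^\ell$, it follows that $s-1<\rho\le s$.

Each $X_i$ contains more than $(s-1)^\ell$ closed walks of length $\ell$, so by (∗) it needs at least $s$ colors. Different sets $X_i$ cannot share a color. ∎

### 4.2 A Loss Remains at Bounded Degree

The graphs just constructed have large in-degrees. The theorems of Krieger and Edwards suggest that $\operatorname{obs}(G)$ might be $(1+o(1))\rho$ when all degrees are bounded and $\rho\to\infty$. This is false.

**Theorem 4.** *For every integer $t\ge3$, there are graphs with all in-degrees and out-degrees at most $4t^2$, with arbitrarily large $\rho$, and with $\operatorname{obs}(G)\ge t\rho/9$.*

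The proof is in Appendix B.

## 5. Other Observability Classes and Indicator Nodes

### 5.1 The Remaining Observability Numbers

Let $\operatorname{pa}(G)$ be the fewest node colors in a partly a posteriori observable coloring. Let $\operatorname{obs}'(G)$ be the fewest colors in an observable edge coloring.

**Corollary 5.** *With $U=C\Delta(\rho+\Delta\log\Delta)\log^2\Delta$,*
$$\frac{\rho}{2\Delta}\le\operatorname{pa}(G)\le U,\qquad \rho\le\operatorname{obs}'(G)\le U.$$

*Proof.* For the first upper bound, apply Theorem 2 with constant $\varphi$ and $d=\Delta$. For the first lower bound, suppose that a coloring with $k$ colors has no separated cycles. Every closed walk with the same colors as a given closed walk of length $\ell$ must agree with it in some position. There are at most $\ell\Delta^{\ell-1}\le(2\Delta)^\ell$ such walks. Hence $p_\ell\le(2\Delta k)^\ell$.

The lower bound for edge colorings follows from the argument for (∗). For the upper bound, apply Theorem 1 to the line graph of $G$. It has the same numbers $p_\ell$ and out-degree at most $\Delta$. Its sibling graph is a disjoint union of cliques of size at most $\Delta$. An observable coloring of it determines the last edge traversed, and hence the current node. ∎

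If in-degrees are also at most $\Delta$, greedy coloring gives $\chi\le\Delta^2$. The inclusions in Section 2.2 then give the following orders of magnitude, with constants depending only on the degree bound.

| Property | Degrees assumed bounded | Fewest colors |
|---|---|---|
| Trackable | in and out | $\Theta(1)$ |
| Semi-unifilar | in and out | $\Theta(1)$ |
| Partly a posteriori observable | out | $\Theta(\rho)$ |
| Partly observable | in and out | $\Theta(\rho)$ |
| Observable | in and out | $\Theta(\rho)$ |
| Observable, with edge colors | out | $\Theta(\rho)$ |

In each row, a coloring of the stated size can be found in expected polynomial time. This gives a constant-factor approximation algorithm for each design problem.

### 5.2 The Cost of Indicator Nodes

The mitigation proposed in [1] is to subdivide edges with colored *indicator nodes*. Each one delays the agent, so it is natural to minimize the largest number placed on any edge.

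**Corollary 6.** *Suppose that $G$ is already colored with $q$ colors, and that indicator nodes take their colors from a set of $t\ge\Delta$ new colors. Let $s$ be least such that inserting at most $s$ indicator nodes per edge can make $G$ observable. Then*
$$\log_t(\rho/q)-1\le s\le\log_t\rho+C.$$

*Proof.* Take an observable subdivision. Color each original edge by its string of indicator colors together with the color of its head. This is an observable edge coloring with at most $2qt^s$ colors, so $\rho\le2qt^s$.

Conversely, take an optimal observable edge coloring. On each edge, use a first indicator node to distinguish it from the other edges with the same tail. Use $\lceil\log_t\operatorname{obs}'(G)\rceil$ further nodes to spell its color. The original nodes delimit these strings, so the observer can read the edge colors and eventually identify an original node. The subdivided graph is semi-unifilar, so all later nodes are identified as well. Corollary 5 and $t\ge\Delta$ give the upper bound. ∎

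## 6. Conclusions and Future Work

One chromatic number and the numbers of closed walks determine the observability number up to a nearly quadratic loss, and a quadratic loss is unavoidable. At bounded degree, the closed walks alone determine it up to a constant factor. We have made no attempt to optimize the constants, which are large.

Several questions remain. Is $\operatorname{obs}(G)=O(\chi\rho)$, with no further dependence on $\Delta$? When all degrees are at most $\Delta$ and $\rho\to\infty$, the worst ratio $\operatorname{obs}(G)/\rho$ is $\Omega(\sqrt\Delta)$ and $O(\Delta^2\log^2\Delta)$; what is its true order? Can the factor $\log\log n$ be removed from the burn-in time?

## References

[1] M. Chilenski, G. Cybenko, I. Dekine, P. Kumar, and G. Raz, "Observability properties of colored graphs," *IEEE Trans. Netw. Sci. Eng.*, 2019, arXiv:1811.04803.

[2] R. M. Jungers and V. D. Blondel, "Observable graphs," *Discrete Appl. Math.*, vol. 159, pp. 981–989, 2011.

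[3] W. Krieger, "On the subsystems of topological Markov chains," *Ergodic Theory Dynam. Systems*, vol. 2, pp. 195–202, 1982.

[4] K. Edwards, "The harmonious chromatic number of bounded degree graphs," *J. London Math. Soc.*, vol. 55, pp. 435–447, 1997.

[5] D. Osajda, "Small cancellation labellings of some infinite graphs and applications," *Acta Math.*, vol. 225, pp. 159–191, 2020.

[6] L. Esperet and U. Giocanti, "Optimization in graphical small cancellation theory," arXiv:2306.03474.

[7] R. A. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma," *J. ACM*, vol. 57, no. 2, 2010.

[8] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, pp. 167–172, 1982.

## Appendix A: Proof of Theorem 2

We use the local lemma in the following form [7].

> Let finitely many events $B$ be determined by independent random variables. Write $B'\sim B$ if $B'\ne B$ and the two share a variable. Suppose that numbers $y_B\in(0,1)$ satisfy $\Pr(B)\le y_B\prod_{B'\sim B}(1-y_{B'})$ for all $B$. Then some assignment avoids all the events. Repeatedly resampling the variables of an event that occurs finds one after at most $\sum_By_B/(1-y_B)$ resamplings in expectation.

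Fix the integers
$$\delta=\lceil\log4\Delta\rceil,\qquad b=\lceil\log 8(\rho+\Delta\delta)\rceil,\qquad\sigma=2^b,\qquad\kappa=272\,d\sigma .$$

### Step 1: Tests

A *test* $B$ of size $|B|=m\ge1$ is a list of pairs $(u_i,v_i)$, $0\le i<m$, together with a *root* chosen among the nodes in the list. We require the $m$ undirected edges $\{u_i,v_i\}$ to form a forest, where loops and repeated edges count as cycles. We write $x\in B$ if the node $x$ occurs in the list.

A coloring $\psi$ *fails* the test if $\psi(u_i)=\psi(v_i)$ for all $i$. By the forest condition, a uniformly random coloring with $k$ colors fails it with probability exactly $k^{-m}$.

Call two walks *matched* if they have the same sequence of $\varphi$-colors. For a set $\mathcal P$ of paths, let $\mathcal T(\mathcal P)$ consist of all tests of the following two kinds.

- A *direct test* is formed by matched walks $u_0,\dots,u_{m-1}$ and $v_0,\dots,v_{m-1}$, the first of which belongs to $\mathcal P$. Its root is $v_0$.
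- A *crossing test* is formed by the first $m$ pairs of matched walks $u_0,\dots,u_m$ and $v_0,\dots,v_m$ such that $u_m=v_0$ and $v_a=u_0$ for some $1\le a\le m$. Its root may be any of $u_0,\dots,u_{m-1}$.

Call $\mathcal P$ *sparse* if, for every $m$, it contains at most $(16\sigma)^m$ paths with $m$ nodes. For sparse $\mathcal P$,
$$\text{each node is the root of at most }(17d\sigma)^m\text{ tests of size }m\text{ in }\mathcal T(\mathcal P).\tag{1}$$

Indeed, a given root has at most $(16\sigma)^md^{m-1}$ direct tests. To specify a crossing test with that root, first choose $a$ and the position $j$ of the root, in at most $m^2$ ways. Then choose:

1. $u_{j+1},\dots,u_m$, in at most $\Delta^{m-j}$ ways, which determines $v_0$;
2. $v_1,\dots,v_m$, in at most $\Delta^jd^{m-j}$ ways, which determines $u_0$;
3. the remaining nodes $u_i$, in at most $d^j$ ways.

This gives at most $m^2(\Delta d)^m\le(d\sigma)^m$ crossing tests, proving (1).

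### Step 2: Weights

For a function $\mu:V\to(0,1]$, define the *height* $h(x)=\lfloor\log(1/\mu(x))\rfloor$. A path $u_0,\dots,u_{m-1}$ is *cheap* for $\mu$ if at least one of the following holds:

- (a) $h(u_0)\le bm/\delta$;
- (b) for some $0\le s<m$, there is an edge $u_{m-1}\to u_s$ and $h(u_0)\le h(u_s)+4(m-s)$.

**Lemma 7.** *There are a function $\mu$ and a set $\mathcal P$ containing all paths that are cheap for $\mu$, such that for every node $x$:*

- (W1) *$\sum_y\mu(y)\le1$ and $\mu(x)\ge1/(4n)$;*
- (W2) *$\mu(x)\ge\sigma^{-a}$ if $x$ lies on a closed walk of length $a$;*
- (W3) *$\sum_{y\to x}\mu(y)\le4\Delta\,\mu(x)$;*
- (W4) *$\sum_{B\in\mathcal T(\mathcal P):\,x\in B}\mu(\operatorname{root}B)\,\kappa^{-|B|}\le\mu(x)$.*

*Proof.* We first construct weights for an arbitrary sparse set $\mathcal P$. Define the matrix
$$Q(z,x)=\frac{A(z,x)}{4\Delta}+\sum_{\substack{B\in\mathcal T(\mathcal P)\\ \operatorname{root}B=z,\ x\in B}}\kappa^{-|B|}.$$
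A test of size $m$ has at most $2m$ nodes. By (1), every row sum of $Q$ is at most $\frac14+\sum_{m\ge1}2m16^{-m}<\frac12$.

Let $g(x)$ be the length of a shortest cycle through $x$, or $\infty$ if there is none. Put $\beta(x)=1/(4n)+\sigma^{-g(x)}$. At most $\rho^a$ nodes have $g(x)=a$, so $\sum_x\beta(x)\le\frac14+\frac17<\frac12$. The row vector
$$\mu[\mathcal P]=\beta\sum_{j\ge0}Q^j$$
has total mass at most 1 and solves $\mu=\beta+\mu Q$. It therefore satisfies (W1)–(W4). Enlarging $\mathcal P$ can only increase it.

Now start with $\mathcal P_0=\emptyset$. Let $\mu_i=\mu[\mathcal P_i]$, with height function $h_i$, and obtain $\mathcal P_{i+1}$ from $\mathcal P_i$ by adding all paths that are cheap for $\mu_i$. We show by induction that every $\mathcal P_i$ is sparse. Since there are finitely many paths, the sequence then stabilizes, which proves the lemma.

Assume that $\mathcal P_0,\dots,\mathcal P_i$ are sparse, so that $\mu_0\le\dots\le\mu_i$. We count the paths with $m$ nodes that are cheap at some stage $j\le i$.

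A path that satisfies (a) at some stage still does so at stage $i$. By (W1), there are at most $2\sigma^{m/\delta}$ choices of its first node. Also $\sigma^{1/\delta}\le2(\sigma/4\Delta)^{1/\delta}\le\sigma/(2\Delta)$. The number of these paths is thus at most
$$2\sigma^{m/\delta}\Delta^{m-1}\le(\sigma/2)^m.$$

At most $\rho^m\le(\sigma/8)^m$ paths satisfy (b) with $s=0$.

Finally, fix $s\ge1$ in (b) and put $a=m-s$. There are at most $\rho^a$ choices of the closed walk $u_s,\dots,u_{m-1},u_s$. Fix one, and write $y=u_s$. By (W2), the height $h_j(y)$ takes at most $ab+1\le2ab$ values. Group the stages by this value, and let $j$ be the last stage of a group. Heights never increase, so a path that satisfies (b) during this group has $h_j(u_0)\le h_j(y)+4a$. Consequently,
$$\mu_j(u_0)\ge\tfrac12\,16^{-a}\mu_j(y).$$
By iterating (W3), the sum of $\mu_j(u_0)$ over all walks $u_0,\dots,u_s=y$ is at most $(4\Delta)^s\mu_j(y)$. Each group therefore contributes at most $2\cdot16^a(4\Delta)^s$ initial segments.

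We have $b\le\delta+\sigma/(4\Delta)$, so $4\Delta b\le3\sigma/2$. Using also $16\rho\le2\sigma$ and $4\Delta\le\sigma$, the count for this value of $s$ is at most
$$4ab\,(16\rho)^a(4\Delta)^s\le6a2^a\sigma^m.$$
Summing over $1\le a<m$ gives at most $6m2^m\sigma^m\le3(4\sigma)^m$. Together with the first two counts, the total is at most $4(4\sigma)^m\le(16\sigma)^m$. ∎

Fix $\mu$, $h$, and $\mathcal P$ from the lemma.

### Step 3: Passing the Active Tests

Call $B\in\mathcal T(\mathcal P)$ *active* if
$$h(\operatorname{root}B)\le h(x)+4|B|\quad\text{for all }x\in B.$$
For such a test, $\mu(\operatorname{root}B)\ge32^{-|B|}\mu(x)$ whenever $x\in B$. Hence (W4) gives
$$\sum_{\text{active }B\ni x}(32\kappa)^{-|B|}\le1\quad\text{for every node }x.$$

Color the nodes independently and uniformly with $k=256\kappa$ colors. For each active test put $y_B=(4/k)^{|B|}$. The sum of $y_B$ over the active tests containing any one node is at most $1/2$. If $B$ has size $m$, it has at most $2m$ nodes, so
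$$y_B\prod_{B'\sim B}(1-y_{B'})\ge(4/k)^m2^{-2m}=k^{-m}.$$
By the local lemma, there is a coloring $\psi$ with $k$ colors that fails no active test.

### Step 4: Levels

Define
$$w(x)=1+\frac{h(x)}b,\qquad\lambda(x)=\big\lfloor\log_{1+1/b}w(x)\big\rfloor .$$
We call $\lambda(x)$ the *level* of $x$. We need three properties.

- (L1) If $\lambda(y)\le\lambda(x)$, then $w(y)\le2w(x)$ and $h(y)\le h(x)+w(y)$.
- (L2) If there is a walk of length $i$ from $y$ to $x$, then $\lambda(x)\le\lambda(y)+\lceil i\delta/w(y)\rceil$.
- (L3) If $x$ lies on a closed walk of length $a$, then $w(x)\le2a$.

For (L1), the hypothesis gives $w(y)<(1+1/b)w(x)$, that is, $h(y)<h(x)+w(x)$. If $h(y)>h(x)$, then $w(x)<w(y)$, and otherwise the second claim is trivial. For (L2), property (W3) gives $h(x)\le h(y)+i\delta$. Bernoulli's inequality then gives $w(x)\le w(y)(1+1/b)^{\lceil i\delta/w(y)\rceil}$. Property (L3) follows from (W2).

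By (L1), we have the following criterion.

> **(†)** A test in $\mathcal T(\mathcal P)$ of size $m$ is active if its root $z$ has the least level among its nodes and $w(z)\le4m$.

Put $r=\delta^2+\delta$ and $M=4r+1$, and define
$$\varphi'(x)=\big(\lambda(x)\bmod M,\ \psi(x)\big).$$
This uses $Mk=O(\delta^2d\sigma)$ colors, as required.

### Step 5: Finding a Stretch Where the Levels Move in Step

Let $H=\log(4n)$. By (W1), all heights are at most $H$, so all levels lie between $0$ and $J=b\log(1+H/b)$. Put
$$R^*=2\delta(1+H/b),\qquad T=\lceil(2J+1)R^*\rceil .$$
Since $(b+H)\log(1+H/b)\le2H+H\log(1+H)$, we have $T=O(\delta H\log H)$.

Suppose, for a contradiction, that $(u_i,v_i)_{0\le i\le T}$ is a twin walk for $(\varphi,\varphi')$. Define
$$S(i)=\lambda(u_i)+\lambda(v_i),\qquad R(i)=\big\lceil\delta\max\{w(u_i),w(v_i)\}\big\rceil\le R^*.$$
Start at time $0$. Whenever the current time is $i$ and some time in $[i,i+R(i)]$ has a smaller value of $S$, move to that time. There are at most $2J$ moves, so every interval inspected lies in $[0,T]$.

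Renumber so that the final time is $0$, and put $R=R(0)$. Then $S(i)\ge S(0)$ for $0\le i\le R$. Exchanging the two walks if necessary, assume $h(u_0)\ge h(v_0)$. We claim that
$$0\le\lambda(u_i)-\lambda(u_0)=\lambda(v_i)-\lambda(v_0)\le r\qquad(0\le i\le R).\tag{2}$$

Write $\alpha_i$ and $\alpha_i'$ for the two differences. Since $R\le\delta w(u_0)+1$, property (L2) gives $\alpha_i\le r$. The choice of time $0$ gives $\alpha_i+\alpha_i'\ge0$. Equality of the colors gives $\alpha_i\equiv\alpha_i'\pmod M$.

Suppose inductively that $\alpha'_{i-1}=\alpha_{i-1}$. Applying (L2) to one step gives $\alpha_i'\le r+\delta\le2r$. Both differences are at most $2r$ and their sum is nonnegative, so both lie in $[-2r,2r]$. As $M=4r+1$, they are equal, and hence nonnegative. This proves (2).

### Step 6: Finding a Failed Active Test

Let $m$ be the largest integer at most $R$ such that $u_0,\dots,u_{m-1}$ are distinct. Consider the undirected edges $e_i=\{u_i,v_i\}$ for $0\le i<m$. None is a loop.

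*Case 1: the edges form a forest.* We show that $u_0,\dots,u_{m-1}$ is cheap and that $w(u_0)\le4m$.

If $m=R$, then $m\ge\delta w(u_0)$. This gives both condition (a) and the bound on $w(u_0)$.

If $m<R$, then $u_m=u_s$ for some $s<m$. By (2), $\lambda(u_0)\le\lambda(u_s)$. Properties (L1) and (L3) give
$$w(u_0)\le2w(u_s)\le4(m-s),\qquad h(u_0)\le h(u_s)+4(m-s).$$
Thus condition (b) holds.

In either event the path belongs to $\mathcal P$, so the $m$ pairs form a direct test with root $v_0$. By (2) and $h(v_0)\le h(u_0)$, this root has the least level in the test, and $w(v_0)\le w(u_0)\le4m$. The test is active by (†). But $\psi$ fails it, a contradiction.

*Case 2: the edges contain a cycle.* Choose an inclusion-minimal interval $[s,t]\subseteq[0,m-1]$ such that $e_s,\dots,e_t$ contain a cycle. That cycle contains $e_s$.

The cycle has as many nodes as edges, and the $u_i$ are distinct. Each of its nodes is therefore the $u$-end of one of its edges and the $v$-end of another. Applying this to the two ends of $e_s$ gives
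$$v_s=u_{s+a},\qquad u_s=v_{s+a'}$$
for some $1\le a,a'\le t-s$.

Put $m'=\max\{a,a'\}$. By minimality, $e_s,\dots,e_{s+m'-1}$ form a forest. The corresponding pairs form a crossing test, whose first walk is $u$ if $a\ge a'$ and is $v$ otherwise. It remains to choose its root.

By (2), the difference $\lambda(u_i)-\lambda(v_i)$ is constant on $[0,R]$, and it is a multiple of $M$. At $i=s$ it equals $\lambda(u_s)-\lambda(u_{s+a})$, which has absolute value at most $r$. So it is zero. The first walk of the test therefore contains a node $z$ whose level is least in the whole test. Take $z$ as the root.

The node $z$ lies on the closed walk
$$u_s,\dots,u_{s+a}=v_s,\dots,v_{s+a'}=u_s,$$
which has length at most $2m'$. By (L3), $w(z)\le4m'$. The test is active by (†), and $\psi$ fails it, again a contradiction.

Hence $(\varphi,\varphi')$ has no twin walk of length $T$.

### Step 7: Running Time

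Fix $\Delta$. The proof uses $\rho$ only through the inequalities $p_\ell\le\rho^\ell$. For $\ell\ge\log n$ we have $p_\ell\le n\Delta^\ell\le(2\Delta)^\ell$. We may therefore replace $\rho$ by the least integer that is at least $2\Delta$ and at least $p_\ell^{1/\ell}$ for every $\ell\le\log n$. This changes only the constant $C$.

Step 6 uses only paths and tests of size at most $R^*=O(\log n)$, so all larger ones can be omitted throughout. Polynomially many remain, and they can be listed. Each round in Lemma 7 solves a rational linear system of polynomial size, and every round but the last adds a path. Heights and levels are computed by exact rational comparisons. Finally, resampling finds $\psi$ after at most $\sum_By_B/(1-y_B)\le n$ steps in expectation. ∎

## Appendix B: Proof of Theorem 4

Notation here is independent of Appendix A. Fix $t\ge3$, and put $D=4t$ and $\Delta=4t^2$. Let $k$ be any integer that is sufficiently large in terms of $t$, and put $q=2k$. We let $m\to\infty$ with these parameters fixed. Let $N$ be the least multiple of $D$ that is at least $(4q/t^2)^m$, and put $\nu=N/D$.

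### Step 1: A Random Graph

The graph has $N$ nodes called *hubs*, together with $m$ layers. Each layer consists of $t$ groups of $\nu$ nodes. An *assignment* gives each hub one node from every group, with each node given to exactly $D$ hubs. The number of assignments is
$$\big(N!/D!^{\,\nu}\big)^{mt}\ge(\nu/e)^{Nmt}.\tag{3}$$
Choose one uniformly at random.

For each hub $g$, add edges from $g$ to its nodes in layer 1, from each of its nodes in layer $i$ to each of its nodes in layer $i+1$, and from its nodes in layer $m$ back to $g$. All in-degrees and out-degrees are between 1 and $Dt=\Delta$.

### Step 2: Closed Walks

Every closed walk has length divisible by $m+1$. From a hub $g$ there are $t^m$ closed walks of length $m+1$ that use only nodes assigned to $g$.

For any other closed walk of this length from $g$, let $i<m$ be the last layer in which its node is not assigned to $g$. The next edge comes from another hub $g'$ that shares a node with $g$ in layer $i+1$. Condition on the assignment in the first $i$ layers. There are at most $\Delta^iD$ choices of the initial walk and $g'$. For each, the expected number of shared nodes in layer $i+1$ is at most $tD/N$. The walk can then be completed in $t^{m-i-1}$ ways.

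The expected number of these other walks from $g$ is thus at most $m\Delta^{m+1}/N=o(1)$. By Markov's inequality, with probability $1-o(1)$,
$$Nt^m\le p_{m+1}\le(m+1)N(t^m+1).$$
For $j\ge2$ we always have $p_{j(m+1)}\le(m+1)N\Delta^{j(m+1)}$. The corresponding roots are at most $(1+o(1))\Delta\sqrt{4q/t^2}$, which is less than $4q/t$ because $k$ is large. Hence, with probability $1-o(1)$,
$$\rho=(1+o(1))\,8k/t.\tag{4}$$

### Step 3: Boxes

Suppose that the graph has an observable coloring with $k$ colors. Within each layer, split the color classes into at most $q$ classes of size at most $\lceil t\nu/k\rceil\le4t\nu/q$. Label these classes by elements of $[q]=\{1,\dots,q\}$.

A *box* is an $m\times t$ array over $[q]$ with distinct entries in each row. Two boxes *meet* if, for every $i$, their $i$th rows share an entry. The labels of the nodes assigned to a hub form a box, since its nodes in any one layer have a common in-neighbor. By (∗), the boxes of two distinct hubs of the same color do not meet.

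Put $\theta=\frac12(t^2/3q)^m$. We claim that every family $F$ of at least $q^{(t-1)m}$ boxes contains a box that meets at least $\theta|F|$ members of $F$.

Associate with a box $B$ the product $\bar B\subseteq[q]^m$ of its rows, which has $t^m$ points. By the Cauchy–Schwarz inequality, $\sum_{B,B'\in F}|\bar B\cap\bar B'|\ge|F|^2t^{2m}/q^m$. So some $B\in F$ satisfies
$$\sum_{B'\in F}|\bar B\cap\bar B'|\ge|F|(t^2/q)^m.\tag{5}$$
At most $2^{tm}t^{3m}q^{(t-3)m}$ boxes have $3m$ or more entries lying in the corresponding rows of $B$. Each contributes at most $t^m$ to the sum. For $q\ge2^{t+1}t^2$, their total contribution is at most half of the right side of (5). Every other box contributes at most $3^m$, by the inequality of arithmetic and geometric means. The claim follows.

### Step 4: Counting the Colorable Assignments

We apply the method of Kleitman and Winston [8]. Let $I$ be a set of boxes, no two of which meet. Fix an ordering of all boxes, and start with $F$ equal to the set of all boxes. While $|F|\ge q^{(t-1)m}$, take the first box $B\in F$ that meets at least $\theta|F|$ members of $F$. If $B\notin I$, delete it from $F$. If $B\in I$, record it and delete every box that meets it, including $B$ itself.

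Each recorded box multiplies $|F|$ by at most $1-\theta$. The number of recorded boxes is therefore at most
$$z=\theta^{-1}m\ln q+1=o(N).$$
The recorded set determines the entire procedure, and $I$ is contained in the union of the recorded set and the final family $F$. This union has at most $2q^{(t-1)m}$ members.

Apply this procedure to the boxes of the hubs of each color. An assignment that admits an observable coloring with $k$ colors can then be specified by:

1. the hub colors, in at most $k^N$ ways;
2. the labels in the layers, in at most $q^{t\nu m}=q^{Nm/4}$ ways;
3. the $k$ recorded sets, in at most $(q^{tm}+1)^{kz}=q^{o(Nm)}$ ways;
4. the box of each hub, in at most $(2q^{(t-1)m})^N$ ways;
5. the nodes realizing the entries of these boxes, in at most $(4t\nu/q)^{Nmt}$ ways.

Dividing the product by (3), we obtain
$$\Pr\big(\operatorname{obs}(G)\le k\big)\le\Big((4et)^t\,q^{-3/4+o(1)}\Big)^{Nm}=o(1),$$
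since $q$ is large in terms of $t$.

Together with (4), this gives a graph with $7k/t\le\rho\le9k/t$ and $\operatorname{obs}(G)>k\ge t\rho/9$. As $k$ can be arbitrarily large, so can $\rho$. ∎
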